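# Private Gaussian Multi-sampling Beyond Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many samples an $(\varepsilon,\delta)$-differentially private mechanism needs to generate $m$ outputs from a $d$-dimensional Gaussian $P$ with unknown mean and covariance, when joint accuracy is measured in Rényi divergence of any order $q\in[1,\infty]$. For total variation, Zare Moayedi, Yassaee, and Ebrahimi [2026] showed that the answer is $N_{\rm TV}=m+\min\{d\sqrt m/(\varepsilon+\delta),\,m/\delta\}$. For order $q$ we show that it is

$$N_{\rm TV}+\frac1\delta+\min\Big\{\frac{m_q}\delta,\sqrt{\frac{d\,m_q}\delta}\Big\},\qquad m_q=\Big(1-\frac1q\Big)m .$$

The bound for $q=\infty$ is attained by outputs distributed exactly as $P^{\otimes m}$. The only earlier sampler we know with any of these guarantees releases $m$ random records and needs $m/\delta$ inputs. The last term vanishes for Kullback–Leibler divergence, and it is not needed when the mean is known.

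Our sampler replaces rejected batches by a private fallback whose density is controlled however ill-conditioned the data are. A matroid argument shows that logarithmically many exposed records suffice to find the scale of the ill-conditioning, in any dimension. The mechanism is not computationally efficient.

## 1 Introduction

Suppose an analyst receives a privately generated batch and treats it as $m$ independent draws from a distribution $P$. Work on private sampling justifies this with a bound on total variation distance [RSSS21, GHKM23, IKM25, CN25]. Such a bound is additive. It says little about events that are rarer than the error, and nothing about the expectation of an unbounded statistic such as the batch average.

For Gaussians with unknown mean and covariance, Zare Moayedi, Yassaee, and Ebrahimi [ZYE26] settle the total variation problem. Their sampler uses $\widetilde O(m+d\sqrt m/\varepsilon)$ inputs, and its output distribution is exactly $((1-\eta)P+\eta\mathcal N(0,I_d))^{\otimes m}$ for a small $\eta$. The component $\mathcal N(0,I_d)$ makes room for the runs in which a stability test rejects. It is the only inaccuracy, but it makes the Kullback–Leibler (KL) divergence from $P^{\otimes m}$ unbounded as the mean of $P$ grows. One can avoid it by releasing $m$ records chosen at random from $\lceil m/\delta\rceil$. This is exact and $(0,\delta)$-private, but it pays $1/\delta$ for every output.

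> *Can the rejected batches be replaced by something that also resembles $P$, and what does this cost in high dimension?*

**This work.** Put

$$N_{\rm TV}=m+\min\Big\{\frac{d\sqrt m}{\varepsilon+\delta},\frac m\delta\Big\},\qquad N_q=N_{\rm TV}+\frac1\delta+\min\Big\{\frac{m_q}\delta,\sqrt{\frac{d\,m_q}\delta}\Big\},$$

where $m_q=(1-1/q)m$. We show that bounded Rényi divergence of order $q$ costs $\widetilde\Theta(N_q)$ samples, uniformly in $q\in[1,\infty]$, and that exact sampling costs $\widetilde\Theta(N_\infty)$.

Thus none of these guarantees is available in the customary regime $\delta<1/n$. On the other hand, the price does not recur for each output. Once $m\ge d/\delta+d^2/\varepsilon^2$, an exact batch takes only $\widetilde O(m)$ inputs.

Our **first** contribution is a private resampling rule for unstable data. It draws a subset of the records with probability proportional to a negative power of its Gram determinant. Its loss in density is always offset by the rarity of the instability that caused it.

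Our **second** contribution is a method for finding the scale of that instability, which has no a priori bound. Exposing $d$ random records would do this at cost $d/\delta$. We show that logarithmically many suffice, so the cost $1/\delta$ carries no polynomial factor in $d$.

Our **third** contribution is the lower bound $\sqrt{dm_q/\delta}$. We plant about $d/2$ independent location problems in one dataset, and show that an accurate batch must solve many of them.

### 1.1 Our results

**Definition 1.1 (Differential privacy [DR14]).** Two distributions are *$(\varepsilon,\delta)$-close* if, on every event, each is at most $e^\varepsilon$ times the other plus $\delta$. A mechanism is *$(\varepsilon,\delta)$-private* if its output distributions are $(\varepsilon,\delta)$-close whenever one input record is replaced.

For $1<q<\infty$, write $\mathrm D_q(Q\|P)=\frac1{q-1}\log\mathbb E_P(dQ/dP)^q$. The limits $q=1$ and $q=\infty$ give KL divergence and max-divergence, and $\mathrm D_2=\log(1+\chi^2)$.

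**Definition 1.2 (Rényi accuracy and exact sampling).** A mechanism $M:(\mathbb R^d)^n\to(\mathbb R^d)^m$ is *$(q,K)$-accurate* if $\mathrm D_q(\mathcal L(M(X))\,\|\,P^{\otimes m})\le K$ for every $P=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, where $X\sim P^{\otimes n}$. It is *exact* if this holds with $K=0$.

Let $0\le\varepsilon\le1$ and $0<\delta<1$. Tildes hide polylogarithmic factors in $d$, $m$, and $1/\delta$, and in $1/\varepsilon$ where that quantity appears.

**Exact and Rényi-accurate multi-sampling.**

**Theorem 1.1 (Upper bound, informal).** There is an exact $(\varepsilon,\delta)$-private mechanism with $\widetilde O(N_\infty)$ inputs. If the mean is known, $\widetilde O(N_{\rm TV}+1/\delta)$ inputs suffice. For every $K>0$ and $q\in[1,\infty]$, there is a $(q,K)$-accurate $(\varepsilon,\delta)$-private mechanism with $\widetilde O_K(N_q)$ inputs.

**Lower bounds and optimality.**

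**Theorem 1.2 (Lower bound, informal).** For every finite $K\ge0$ and $q\in[1,\infty]$, a $(q,K)$-accurate $(\varepsilon,\delta)$-private mechanism needs $\widetilde\Omega_K(N_q)$ inputs. If $d\ge2m/\delta$, the sample complexity of exact sampling is precisely $\lceil m/\delta\rceil$.

*Table 1: Sample complexity of Gaussian multi-sampling, up to logarithmic factors. The last column takes $\varepsilon=1$, $m=d^2$, and $\delta=d^{-5/2}$.*

| Accuracy | Reference | Sample complexity | Example |
|---|---|---|---|
| Total variation | [ZYE26] | $N_{\rm TV}$ | $d^2$ |
| Exact | Random records | at most $m/\delta$ | $d^{4.5}$ |
| KL | **This work** | $N_{\rm TV}+1/\delta$ | $d^{2.5}$ |
| $\chi^2$, or exact | **This work** | $N_\infty$ | $d^{2.75}$ |
| Exact, known mean | **This work** | at most $N_{\rm TV}+1/\delta$ | $d^{2.5}$ |

### 1.2 Additional related work

**Private sampling.** The closest work is [ZYE26], which builds on the stable statistics of [BHS23] and the single-samplers of [GHKM23, IKM25]. We use its base sampler, its lower bound, and its idea of completing a dominated distribution by a rare correction. Divergences other than total variation have been studied for locally private sampling [HBCN20, PAL24], where the protected input is a whole distribution.

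**Exposed records.** Kamath et al. [KMRSSU23] obtain unbiased mean estimates by occasionally releasing a record after a private test fails. Our fallback uses $\delta$ in the same spirit, but it must control a joint density. Bie, Kamath, and Singhal [BKS22] precondition a Gaussian with $d+1$ public records. Section 4.3 avoids the corresponding cost $d/\delta$.

**Stability and algebraic tools.** We use propose-test-release [DL09], the sparse vector technique [DR14], amplification by random allocation [FS25], and leverage reweighting [CLMMPS15]. Lemma 4.7 is an effective analogue of Abhyankar's inequality for valuations [Abh56]. The matroids in Section 4.3 are modeled on valuated matroids [DW92]. The noise in Lemma 4.5 follows the classical almost invariant measures on triangular groups [BM81].

**Lower bounds for differential privacy.** Our one-dimensional location bound, Lemma 5.3, combines the multiscale reduction of Bun et al. [BNSV15] with the Ramsey argument of Alon et al. [ALMM19]. The new step is the use of many such problems at once.

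**Organization.** Section 2 outlines the proofs and Section 3 fixes notation. Sections 4 and 5 prove the upper and lower bounds. The appendices prove the auxiliary lemmas.

## 2 Techniques

### 2.1 Exact Gaussian multi-sampling

**Step 1: Bound the density from above.** Fix the empirical mean and scatter. The *load* of a sampler is the largest ratio of its output density to the exact conditional density. A sampler with load close to one that rarely fails can be corrected to an exact one. The base sampler of [ZYE26] has load close to one, and for an additive cost $\widetilde O(\Lambda)$ it rejects with probability $e^{-\Lambda}$. It therefore suffices to build a fallback whose load is exponential in its sample size. This fallback must rarely fail on almost every fixed dataset, including extremely atypical ones.

**Step 2: Resample at the level of the instability.** Draw a subset $S$ with probability proportional to $(\det G_S)^{-\beta}$, where $G_S$ is its Gram matrix. A given record is then unlikely to raise $\log\det G_S$ by much more than $h=1/\beta$. For $h\lesssim m^{-1/2}$, plain resampling hides such a change. For larger $h$ we add noise, which multiplies the density by about $e^{md+md^2h}$. Gaussian data require level $h$ with probability about $e^{-n^2h}$. The second factor wins once $n\gtrsim m+d\sqrt m$.

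**Step 3: Find the level.** We can search privately among polynomially many levels, so we first need a window containing a usable one. We call such windows scales. At each scale, the $d$-subsets of records with similar Gram matrices form a matroid. Scanning downward, we must stop before every such matroid has become degenerate. We prove that a constant fraction of the records each certify an early enough scale, in a way that survives the deletion of other records. A few random records include one of them.

**Step 4: Restore the mean.** The outputs must fit inside the scatter ellipsoid of the inputs. This requires a center within Mahalanobis distance about $\sqrt{n/m}$ of the empirical mean. An average of $dm/n$ exposed records provides one, and is allowed when $dm/n^2\le\delta$.

### 2.2 Lower-bound ideas

Bounded Rényi divergence of order $q>1$ confines the outputs to an ellipsoid on almost every dataset. We divide the inputs into about $d/2$ groups of size $g\approx2n/d$, placed over the vertices of a simplex. The ellipsoid constraint forces the batch to put weight on at least $m_q/g$ vertices. An output with weight on a vertex reveals a location hidden in that group. Privacy permits this with probability at most about $g\delta$ per group. Hence $m_q/g\le n\delta$.

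## 3 Preliminaries

### 3.1 Notation and Gaussian setup

**Datasets.** A dataset $x$ is an $n\times d$ matrix whose rows are the records, and $x_S$ keeps the rows in $S$. With $\widetilde x_i=(x_i^\top,1)^\top$, put

$$G_S=\sum_{i\in S}x_ix_i^\top,\qquad T_S=\sum_{i\in S}\widetilde x_i\widetilde x_i^\top,\qquad G=G_{[n]},\qquad T=T_{[n]}.$$

The matrix $T$ encodes the mean $\bar x$ and the scatter $C=\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. When $C\succ0$,

$$\widetilde y^\top T^{-1}\widetilde y=\tfrac1n+(y-\bar x)^\top C^{-1}(y-\bar x).\tag{1}$$

A dataset is *generic* if any $d$ records are linearly independent and any $d+1$ are affinely independent.

**Parameters.** In Sections 3 and 4 and Appendix A, $X$ has independent standard Gaussian entries and $0<\varepsilon\le1$, unless stated otherwise. Let $L$ be the least multiple of $64$ above $L_0+\log(dm/(\varepsilon\delta))$, where $L_0$ is a sufficiently large universal constant. Put

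$$\gamma=e^{-L},\qquad k=\lceil L^2/\varepsilon\rceil .$$

Constants in $O(\cdot)$ do not depend on $L_0$. All sample sizes will be $e^{O(L)}$.

**Frames.** For $B\succ0$ and $N\ge2(m+d+1)$, let $F_{N,B}$ be the distribution of $ZB^{1/2}$, where $Z$ consists of $m$ rows of a uniform $N\times d$ matrix with orthonormal columns. The frame $XG^{-1/2}$ is uniform and independent of $G$, so $X_{[m]}$ has conditional distribution $F_{n,G}$ given $G$. By [ZYE26, Lemma A.16], the density on $Y^\top Y\prec B$ is

$$f_{N,B}(Y)=c_N(\det B)^{-m/2}\det(I_m-YB^{-1}Y^\top)^{(N-m-d-1)/2},\tag{2}$$

where $c_N=\pi^{-md/2}\prod_{i\le d}\Gamma(\frac{N-i+1}2)/\Gamma(\frac{N-m-i+1}2)$. The constant $c_N$ increases with $N$, and $c_{N+2}/c_N\le e^{2md/N}$. Hence, for $B\preceq B'$ and integers $j\ge0$,

$$f_{N,B}\le\Big(\frac{\det B'}{\det B}\Big)^{m/2}f_{N,B'},\qquad f_{N+j,B}\le e^{2jmd/N}f_{N,B}.\tag{3}$$

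**Determinant ratios.** For Gaussian data and $|S|=s\ge d$, Wilks' ratio $\det G_S/\det G$ is independent of $G$. It is distributed as a product of independent $\mathrm{Beta}(\frac{s-i+1}2,\frac{n-s}2)$ variables, $i\le d$ [Mui82]. Also $\mathbb E\,\mathrm{Beta}(a,b)^{-u}=\prod_{l=1}^u\frac{a+b-l}{a-l}$ for integers $u<a$. Define

$$\phi(x)=\max_{|S|\ge n/8}\log\frac{\det G}{\det G_S}.$$

Suppose $64$ divides $n$ and $n\ge64(m+d)$. Summing over the sets of size $n/8$ gives $\mathbb Ee^{n\phi/64}\le2^n16^{nd/64}\le e^{nd}$. Therefore

$$\mathbb Ee^{m\phi}\le e^{64md},\qquad \Pr\{\phi>u\}\le e^{-nu/128}\quad(u\ge128d).\tag{4}$$

### 3.2 Comparing distributions

The divergence $\mathrm D_q$ is nondecreasing in $q$ [vEH14]. Suppose $\mathrm D_q(Q\|P)\le K$. Hölder's inequality, data processing, and the Bretagnolle–Huber inequality give, for every event $E$,

$$Q(E)\le(e^KP(E))^{1-1/q},\qquad Q(E)\log\frac1{P(E)}\le K+1,\qquad \mathrm{TV}(Q,P)\le1-\tfrac12e^{-K}.\tag{5}$$

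**Definition 3.1 (Load).** Let $\mathcal K$ return either $m$ vectors or the failure symbol $\bot$. It has *load* at most $c$ if, for all measurable $\psi\ge0$,

$$\mathbb E\big[\psi(T,\mathcal K(X));\ \mathcal K(X)\ne\bot\big]\le c\,\mathbb E\,\psi(T,X_{[m]}).$$

*Centered load* is defined with $G$ in place of $T$. The load of a branch of $\mathcal K$ is defined by restricting the left side to that branch.

We use three rules.

1. Loads add over branches and average over data-independent randomness.
2. If mechanisms run on disjoint blocks and their outputs are concatenated, their loads multiply. Requiring an event on a further block multiplies the load by any upper bound on its conditional probability given that block's statistic. Unused records and discarded outputs cost nothing.
3. Suppose a branch has density at most $w(x)f_{n,G}$ on input $x$, where $w$ is invariant under invertible linear maps of the records. Then its centered load is at most $\mathbb Ew(X)$.

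Rule 2 follows by treating one block at a time, since $T$ and $G$ are sums over blocks and the records are exchangeable. Rule 3 holds because $w(X)$ is a function of the frame $XG^{-1/2}$.

### 3.3 Privacy tools

We freely use composition and postprocessing [DR14]. Changing each output distribution by at most $\eta$ in total variation adds at most $(1+e^\varepsilon)\eta$ to $\delta$. A mechanism may also *expose* a data-independent random set of records. If each index is exposed with probability at most $\delta$, it suffices to prove privacy for the unexposed records and add $\delta$.

**Lemma 3.1 (Selection).** Consider nonnegative scores of sensitivity one, indexed by a countable totally ordered set. Suppose at most $e^{O(L)}$ are nonzero on any dataset. There is an $(\varepsilon,\gamma)$-private rule that returns an index or $\bot$, with the following guarantees on every run. A returned index has score at least $2$. All earlier indices, or all indices if $\bot$ is returned, have score below $k$.

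*Proof.* Run AboveThreshold [DR14, Section 3.6] on the nonzero scores with threshold $k/2$, clipping every noise variable to $[-k/5,k/5]$. This gives both guarantees. Zero scores never pass, so for two neighbors we may scan the union of their supports. On this common list the unclipped rule is $(\varepsilon,0)$-private. Clipping matters with probability at most $e^{O(L)-\varepsilon k/20}\le\gamma/4$. ∎

## 4 Exact private Gaussian multi-sampling

**Theorem 4.1.** Let $d,m\ge1$, $0<\varepsilon\le1$, and $0<\delta<1$. There is an exact $(\varepsilon,\delta)$-private mechanism with

$$n=L^{O(1)}\Big(m+\frac{d\sqrt m}\varepsilon+\frac1\delta+\sqrt{\frac{dm}\delta}\Big).$$

If exactness is required only for Gaussians with mean zero, the last term can be dropped.

> **Algorithm 1: The exact sampler.**
> 1. Run the base sampler on one block of records (Lemma 4.3).
> 2. If it rejects, run a fallback on a second block (Lemma 4.10 or 4.12).
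> 3. Apply the correction of Lemma 4.2.

Section 4.1 treats the first and last steps. Sections 4.2–4.4 construct the fallback for mean zero, and Section 4.5 extends it. Section 4.6 assembles the proof.

### 4.1 Correction and the base sampler

The following is a version, without omissions, of the correction in [ZYE26].

**Lemma 4.2 (Correction).** Let $\mathcal K$ be $(\varepsilon,\delta)$-private with load at most $1+\eta$. Suppose $\Pr\{\mathcal K(x)=\bot\}\le\eta$ for almost every $x$. Then there is an exact $(\varepsilon,\delta+O(\eta))$-private mechanism on the same inputs. With centered load, the same holds for Gaussians with mean zero.

*Proof.* On $\{\mathcal K(X)\neq\bot\}$, the pair $(T,\mathcal K(X))$ has a density $h(T,y)\le1+\eta$ relative to $(T,X_{[m]})$. Let $\nu_T$ be the conditional distribution of $X_{[m]}$ given $T$.

Run $\mathcal K$, and keep a returned batch with probability $1/(1+\eta)$. If no batch is kept, draw from the normalization of $(1-h(T,\cdot)/(1+\eta))\nu_T$. Given $T$, the probability of this second case equals the mass of that measure. The resulting mechanism $M$ therefore satisfies $(T,M(X))\overset d=(T,X_{[m]})$. The density of any $P^{\otimes n}$ relative to the standard Gaussian is a function of $T$, so $M$ is exact.

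On the exceptional null set, run $\mathcal K$ and replace $\bot$ by a fixed batch. On every input, $M$ is within $2\eta$ in total variation of this postprocessing of $\mathcal K$. The centered case uses $G$ in place of $T$. ∎

**Lemma 4.3 (Base sampler).** For $1\le\Lambda\le e^{O(L)}$, there is an $(\varepsilon,\delta)$-private mechanism on $n=L^4\lceil\Lambda+m+d\sqrt m/\varepsilon\rceil$ records with load at most $1+\gamma$ and $\Pr\{\bot\mid T\}\le e^{-\Lambda}$.

*Proof.* Use the sampler $\mathcal A$ of [ZYE26] with pruning threshold $\lambda=L^2d$ and rejection count $a_0=\lceil16(\Lambda+mL)/\lambda\rceil$. Its deletion budget is then $k_0=a_0+O(L/\varepsilon)$. Our choice of $n$ meets that paper's conditions, namely $\lambda\ge16(d+2+\log n)$ and that $n$ is a large constant multiple of $k_0\lambda+m+\lambda(\sqrt{mL}+L)/\varepsilon$.

Write $\varrho_A=\det T/\det T_{A^c}$, and call $A$ *heavy* if $|A|\le k_0$ and $\varrho_A\ge e^{|A|\lambda/n}$. Lemmas 4.4, 4.8, and 4.10 and Section 4.3 of [ZYE26] give the following.

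- The sampler is $(\varepsilon,\delta)$-private.
- On a generic input, an accepted batch has density at most $\varrho_A^m$ relative to $\nu_T$, for some heavy set $A$.
- On a generic input, rejection requires a heavy set of size $a_0$.
- For fixed $A$ with $|A|\le k_0$, we have $\mathbb E[\varrho_A^{\lfloor n/3\rfloor}\mid T]\le e^{2(d+1)|A|}$.

Since $\lfloor n/3\rfloor-m\ge n/4$,

$$\sum_{|A|=a}\mathbb E[\varrho_A^m;\ A\text{ heavy}\mid T]\le n^ae^{2(d+1)a-a\lambda/4}\le e^{-a\lambda/8}.$$

Summing over $a\ge0$ bounds the load. Taking $a=a_0$ bounds the rejection probability. ∎

### 4.2 Resampling from a tilted subset

We need two ways to hide an increase in a Gram matrix. Both are proved in Appendix A.

**Lemma 4.4 (Small changes).** Let $N\ge32(m+d+L)$, and let $B'=B+vv^\top$ satisfy $\log(\det B'/\det B)\le1/(L^2\sqrt m)$. Then $F_{N,B'}(E)\le e\,F_{N,B}(E)+4\gamma$ for every event $E$.

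**Lemma 4.5 (Large changes).** For each $\theta>0$ there is a randomized map $\mathcal T_\theta$ on positive definite matrices with two properties.

1. Its output $\widetilde B=\mathcal T_\theta(B)$ always satisfies $\widetilde B\preceq B$ and $\log(\det B/\det\widetilde B)\le L^4d(1+d/\theta)$.
2. If $B\preceq B'$ and $\log(\det B'/\det B)\le h\le1/\theta$, then $\mathcal T_\theta(B)$ and $\mathcal T_\theta(B')$ are $(\theta h,O(\gamma))$-close.

In this subsection $n=L^{10}\lceil m+d\sqrt m\rceil$. For each *level* $j\ge0$, put

$$h_j=\frac{2^j}{L^2\sqrt m},\qquad \beta_j=\frac L{h_j},\qquad E_j=\frac{n^2h_j}{L^2}.$$

Let $\pi_j(S)\propto(\det G_S)^{-\beta_j}$ on the sets with $|S|\ge n/4$. A dataset is *$j$-safe* if all these matrices are nonsingular and $\pi_j\{|S|=n/4\}\le\gamma$.

> **Algorithm 2: The ladder on levels $j^-,\dots,j^+$.**
> 1. Score each level $j$ by the Hamming distance from $x$ to the datasets that are not $j$-safe. Scan upward using Lemma 3.1 with $\varepsilon=1$. If no level is selected, return $\bot$.
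> 2. For the selected level $j$, draw $S\sim\pi_j$.
> 3. If $j=0$, draw $\xi\in\{0,\dots,2L\}$ with probability proportional to $e^{-|\xi-L|}$, and sample from $F_{|S|+\xi,\,G_S}$.
> 4. If $j\ge1$, draw $\widetilde B=\mathcal T_{1/h_j}(G_S)$ and sample from $F_{n,\widetilde B}$.

The unsafe datasets form a $\sigma$-compact set, so the scores are measurable.

**Lemma 4.6 (The ladder).** Suppose $j^+-j^-\le e^{O(L)}$. The ladder is symmetric in the records and $(O(1),O(\gamma))$-private. Its centered load is at most $e^{2n}$ if $j^-=0$, and at most $e^{2E_{j^-}}$ otherwise. Moreover $\Pr\{\bot\mid G\}\le e^{-E_{j^+}}$.

*Proof. Privacy.* Let $x$ and $x'$ differ in record $i$. If a level $j$ can be selected on either input, then both inputs are $j$-safe. Let $\pi^-$ be $\pi_j$ conditioned on $i\notin S$. This distribution is common to both inputs.

On either input there is a number $c\le1$ such that, for $S$ in the support of $\pi^-$,

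$$\pi_j(S)=c\,\pi^-(S),\qquad \pi_j(S\cup\{i\})=c\,\pi^-(S)e^{-\beta_ju_S},\qquad u_S=\log\frac{\det G_{S\cup\{i\}}}{\det G_S}\ge0 .$$

All remaining sets have size $n/4$, so their mass is at most $\gamma$. Thus $1\le2c+\gamma$ and $c\ge1/3$. The sets $S\cup\{i\}$ with $u_S>h_j$ have total mass at most $e^{-\beta_jh_j}=\gamma$.

Let $Q_S$ be the output distribution given $S$. If $u_S\le h_j$, then $Q_{S\cup\{i\}}(E)\le e^2Q_S(E)+O(\gamma)$. For $j\ge1$ this is Lemma 4.5. For $j=0$ it follows from Lemma 4.4, because $\xi$ and $\xi+1$ are $(1,\gamma)$-close.

Put $Q^-=\sum_S\pi^-(S)Q_S$. At level $j$, the probability of $E$ is at most $(1+e^2)Q^-(E)+O(\gamma)$ on $x$, and at least $Q^-(E)/3$ on $x'$. Composing with the selection proves privacy.

*When a level passes.* Suppose $\phi(x)\le n/(50\beta_j)$, and let $y$ differ from $x$ on a set $A$ with $|A|\le n/8$. If $|S|\ge n/4$, then $\det G_S(y)\ge\det G_{S\setminus A}(x)\ge e^{-\phi(x)}\det G(x)$. At least $2^{7n/8-1}$ of these sets avoid $A$, and their determinants are at most $\det G(x)$. So on $y$,

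$$\pi_j\{|S|=n/4\}\le\binom n{n/4}e^{n/50}\,2^{1-7n/8}\le2e^{-n/50}\le\gamma .$$

Hence the score of level $j$ exceeds $n/8\ge L^2$. The scan can therefore move past level $j$ only when $\phi>n/(50\beta_j)$. This threshold exceeds $128d$, so (4) gives

$$\Pr\{\phi>n/(50\beta_j)\}\le e^{-n^2h_j/(6400L)}\le e^{-8E_j}.\tag{6}$$

Since $\phi$ is independent of $G$, the failure bound follows.

*Load.* For fixed $S$, sampling from $F_{|S|,G_S}$ has centered load one. By (3), level $0$ has centered load at most $2^ne^{16Lmd/n}\le e^n$.

At a level $j\ge1$, Lemma 4.5 and (3) bound the density by $e^{\omega_j+m\phi/2}f_{n,G}$, where $\omega_j=L^4md(1+dh_j)$. Since $n^2\ge L^{20}md(d+\sqrt m)$ and $\sqrt m\,h_j\ge L^{-2}$,

$$E_j\ge L^{16}md(1+dh_j)\ge\omega_j+32md .$$

By (4), this level has centered load at most $e^{E_j}$. If $j>j^-$, the scan has also moved past level $j-1$. Cauchy–Schwarz and (6) then improve the bound to $e^{E_j-4E_{j-1}}=e^{-E_j}$. These terms sum to at most one. ∎

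### 4.3 Finding the scale with few exposed records

In this subsection $n=L^3\lceil m+d/\varepsilon+1/\delta\rceil$, so $n\ge32kd$. For positive definite matrices, let $\Delta(B,B')$ be the least $r$ with $e^{-r}B\preceq B'\preceq e^rB$. This is a metric. A *basis* is a set of $d$ linearly independent records, and we write $\Delta(I,J)=\Delta(G_I,G_J)$ for bases $I,J$.

There are exponentially many bases, but their distances occupy few orders of magnitude. Appendix A proves the following.

**Lemma 4.7 (Few scales).** On every dataset, the values of $\log_2\Delta(I,J)$ above $2n^3$ lie in at most $n^2$ intervals of length $2n^3$.

Let $W=\lceil n^6/\gamma\rceil$. Draw a public $U$ uniformly from $[W,2W)$, and give each *scale* $t\ge0$ the radius $r_t=2^{U+tW}$.

A scale $t\ge1$ is *active* if some $\Delta(I,J)$ lies in $(r_{t-1},r_t]$. A set of records *deactivates* $t$ if $t$ is not active once that set is deleted. The dataset is *separated* if no $\Delta(I,J)$ lies in any interval $[r_t/4,r_t]$. By Lemma 4.7, at most $2n^2$ scales are active, and each dataset is separated with probability at least $1-\gamma$.

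**Matroids at each scale.** Suppose $x$ is separated. By the triangle inequality, $\Delta(I,J)\le r_t$ is an equivalence relation on bases. Each class is the family of bases of a matroid on $[n]$.

To check the exchange axiom, take $I,J$ in one class and $i\in I\setminus J$. Put $\Delta=\Delta(I,J)<r_t/4$. The matrix $H=x_Jx_I^{-1}$ has singular values in $[e^{-\Delta/2},e^{\Delta/2}]$, so $|H_{ji}|\ge e^{-\Delta/2}/\sqrt d$ for some $j\in J$. Necessarily $j\notin I$. Let $I'=(I\setminus\{i\})\cup\{j\}$. Up to row order, $x_{I'}x_I^{-1}$ is the identity with row $i$ replaced by row $j$ of $H$. This matrix and its inverse have norm at most $3\sqrt d\,e^\Delta$. Thus $\Delta(I,I')\le2\Delta+\log(9d)\le r_t$, as required.

Call a class *large* if every set of at least $n/4$ records contains one of its bases. Call a scale *good* if it has a large class. Every scale above a good scale is good. On a generic dataset, all sufficiently high scales are good.

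Say that record $i$ *protects* scale $t$ if no set of at most $k$ records other than $i$ deactivates $t$.

**Lemma 4.8 (Many records protect a good scale).** Let $x$ be generic and separated, with least good scale $t^*\ge1$. At least $n/8$ records protect some scale $t\ge t^*$.

*Proof.* Fix a large class at scale $t^*$. For $t\ge t^*$, let $\mathcal M_t$ be the matroid of the class containing it, with rank function $\mathrm{rk}_t$. Ranks are nondecreasing in $t$, and $\mathcal M_t$ is uniform for high $t$. We use one observation.

> $(*)$ If $t\ge t^*$, $|A|\le k$, and $A$ deactivates $t+1$, then $\mathrm{rk}_t=\mathrm{rk}_{t+1}$ on subsets of $A^c$.

Indeed, $\mathcal M_t$ has a basis avoiding $A$. Any basis of $\mathcal M_{t+1}$ avoiding $A$ is within $r_{t+1}$ of that basis, and hence within $r_t$. So the two matroids have the same restriction to $A^c$.

Let $N$ be the set of records that protect no scale $t\ge t^*$. We may assume $N\ne\varnothing$. Then every such scale is deactivated by some set of at most $k$ records.

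*A large set of deficient rank.* Let $A$ deactivate $t^*$, with $|A|\le k$. The bases of $\mathcal M_{t^*}$ avoiding $A$ lie in one class at scale $t^*-1$, and that class is not large. So some set $Z\subseteq A^c$ has $|Z|\ge n/4-k$ and $\mathrm{rk}_{t^*}(Z)<d$.

*Deficient subsets of $N$ are small.* We claim that, for $t\ge t^*$ and $V\subseteq N$,

$$\mathrm{rk}_t(V)<d\quad\Longrightarrow\quad|V|\le(2k+1)\,\mathrm{rk}_t(V).\tag{7}$$

This holds in the uniform matroid. Suppose it holds at $t+1$ and fails at $t$. Take an inclusion-minimal counterexample $V$ and put $\rho=\mathrm{rk}_t(V)$. By minimality, deleting at most $2k$ elements of $V$ leaves its rank in $\mathcal M_t$ equal to $\rho$. By (7) at $t+1$, we have $\mathrm{rk}_{t+1}(V)>\rho$.

Let $A$ deactivate $t+1$, with $|A|\le k$. By $(*)$, $\mathrm{rk}_{t+1}(V\setminus A)=\rho$. So some $i\in V$ lies outside the span of $V\setminus A$ in $\mathcal M_{t+1}$. Since $i\in N$, some set $A'\not\ni i$ with $|A'|\le k$ also deactivates $t+1$.

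Put $V'=V\setminus(A\cup A')$. It has rank $\rho$ in both matroids, so $\mathrm{rk}_{t+1}(V'\cup\{i\})=\rho+1$. But $V'\cup\{i\}$ avoids $A'$, so $(*)$ gives it rank at most $\rho$. This contradiction proves (7).

Apply (7) to $N\cap Z$ at scale $t^*$. It follows that $|Z\setminus N|\ge n/4-k-(2k+1)d\ge n/8$. ∎

Besides a scale, we release a coarse *reserve matrix*, to be used if a ladder fails.

**Lemma 4.9 (Scale and reserve).** There is an $(O(\varepsilon),O(\delta))$-private mechanism that returns $\bot$ or a pair $(t,B_0)$. On each generic dataset it returns $\bot$ with probability at most $2\gamma$. A returned $t$ is zero or active, and

$$B_0\preceq G,\qquad\log\frac{\det G}{\det B_0}\le\phi(x)+\frac{L^5d^3r_t}\varepsilon .\tag{8}$$

*Proof. The scale.* Expose $8L$ indices drawn independently and uniformly. Each index is exposed with probability at most $\delta$. Score each $t\ge1$ by the least number of unexposed records that deactivate it, capped at $k$. These scores have sensitivity one in the unexposed records, and they vanish on inactive scales. Apply Lemma 3.1, scanning downward, and take $t=0$ if it returns $\bot$.

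Suppose $x$ is generic and separated. If scale $0$ is good, so is the selected scale. Otherwise, by Lemma 4.8, an exposed record protects a good scale except with probability $(7/8)^{8L}\le\gamma$. That scale has score $k$, so the selected scale is at least as high and is good.

*The reserve.* Put $r=r_t$, and call a basis $I$ *near* $B$ if $\Delta(G_I,B)\le r$. For a rational matrix $B\succ0$, consider the least number of records whose deletion leaves no basis near $B$. Let $g(x)$ be the maximum of this number over $B$, and let $B(x)$ be the first maximizer in a fixed enumeration.

The function $g$ has sensitivity one. If $x$ is separated and $t$ is good, then $g(x)>3n/4$. Apply Lemma 3.1 to the single score $(g-n/2)_+$, and return $\bot$ if it is not selected. Otherwise release

$$B_0=e^{-r}\,\mathcal T_\theta(B(x)),\qquad\theta=\varepsilon/(6dr).$$

The failure bound follows.

Let $H$ be the union of the bases near $B=B(x)$. Then $|H|\ge g(x)$, and $x_ix_i^\top\preceq e^rB$ for all $i\in H$. On release, $|H|\ge n/2$, $G_H\preceq ne^rB$, and $B\preceq e^rG$. Together with Lemma 4.5, these give (8).

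For privacy, let $x'$ differ from $x$ in record $i$, and put $B'=B(x')$. If release is possible on either input, then $g(x),g(x')\ge n/2+1$. The complement of $H\setminus\{i\}$ has fewer than $g(x')$ elements. So $H\setminus\{i\}$ contains a basis $I$ near $B'$, and $B'\preceq e^rG_I\preceq de^{2r}B$. By symmetry, $\Delta(B,B')\le3r$. Both matrices dominate $e^{-3r}B$, with log-determinant gap at most $6dr$. Two applications of Lemma 4.5 show that the releases are $(2\varepsilon,O(\gamma))$-close. ∎

### 4.4 The centered fallback

The ladder has a constant privacy exponent. We reduce it to $\varepsilon$ by random allocation, as in [FS25]. Put

$$R=\min\{m,\lceil\varepsilon^{-2}\rceil\},\quad m_1=\lceil m/R\rceil,\quad n_1=L^{10}\lceil m_1+d\sqrt{m_1}\rceil,\quad p_0=\frac\varepsilon{L\sqrt R}.$$

> **Algorithm 3: The centered fallback $\mathcal C$.**
> 1. Apply Lemma 4.9 to the first part of the input to obtain $(t,B_0)$. If it fails, return $\bot$.
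> 2. Take $n_2=\lceil3n_1/p_0\rceil$ further records. Independently assign each to at most one of $R$ blocks, choosing each block with probability $p_0$. Return $\bot$ if some block has fewer than $n_1$ records.
> 3. On the first $n_1$ records of each block, run the ladder for $m_1$ outputs. Use the levels $j\ge0$ with $(t-1)W\le j\le(t+3)W$.
> 4. If every ladder succeeds, return the first $m$ of their outputs. Otherwise sample from $F_{n_0,B_0}$, where $n_0$ is the size of the first part.

**Lemma 4.10.** The mechanism $\mathcal C$ is $(O(\varepsilon),O(\delta))$-private and uses $n_{\mathcal C}=L^{O(1)}(m+d\sqrt m/\varepsilon+1/\delta)$ records. Its centered load is at most $e^{n_{\mathcal C}}$. On each generic dataset it fails with probability at most $3\gamma$.

*Proof.* We have $n_2=L^{O(1)}(m/(\varepsilon\sqrt R)+d\sqrt m/\varepsilon)$, which gives the sample size. By a Chernoff bound, all blocks fill except with probability $\gamma$, even if one record is left out. With Lemma 4.9, this gives the failure bound.

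*Privacy.* Lemma 4.9 covers the first part. For a record $i$ in the second part, fix $(t,B_0)$ and an allocation of the other records that fills every block. Let $Q_b$ and $P_b$ be the output distributions of block $b$ without and with record $i$.

Adding $i$ replaces at most one record used by the ladder. Hence $P_b$ is within $O(\gamma)$ in total variation of a distribution with density $\ell_b=O(1)$ relative to $Q_b$. After this change, the joint output has density

$$1+p_0\sum_{b=1}^R(\ell_b-1)$$

relative to $\bigotimes_bQ_b$. Under that product the $\ell_b$ are independent with mean one. The displayed density is always $O(1)$. By Hoeffding's inequality, it lies within $1\pm\varepsilon/2$ except with probability $2e^{-\Omega(L^2)}$. So, for any value of record $i$, the output is $(\varepsilon,O(\gamma))$-close to $\bigotimes_bQ_b$.

*High scales are rare.* Let $\kappa=\max_{I,J}\Delta(I,J)$ on the first part. It is invariant under linear maps, and therefore independent of that part's Gram matrix. A scale $t\ge1$ is returned only if $\kappa>r_{t-1}\ge2^{tW}$.

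In a standard Gaussian $d\times d$ matrix, the distance from a row to the span of the others is distributed as $|\mathcal N(0,1)|$. So its least singular value is below $a$ with probability at most $d^{3/2}a$. Markov's inequality for the Frobenius norm then gives $\Pr\{\Delta(G_I,I_d)>v\}\le2d^2e^{-v/2}$. Consequently

$$\Pr\{\kappa>u\}\le2d^2n_0^de^{-u/4}\le e^{-u/5}\qquad(u\ge2^W).$$

*Load.* Here $E_j=2^jE_0$ refers to a ladder with $m_1$ outputs, and $1\le E_0\le e^{O(L)}$. Since $W\ge e^L$, the number $2^W$ exceeds every quantity of size $e^{O(L)}$ that occurs below. By Lemma 4.6, the branches in which all ladders succeed have total centered load at most

$$2e^{2Rn_1}+\sum_{t\ge2}\exp\big(2RE_02^{(t-1)W}-2^{tW}/5\big)\le2e^{2Rn_1}+1 .$$

By (3), (4), and (8), and since $r_t\le2^{(t+2)W}$, the reserve branches have total centered load at most

$$\sum_{t\ge0}R\exp\big(-E_02^{(t+3)W}+32md+L^5md^32^{(t+2)W}/\varepsilon\big)\le1 .$$

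The sum of the two bounds is at most $e^{3Rn_1}\le e^{n_2}$. ∎

### 4.5 Restoring the mean

**Lemma 4.11 (A center).** Let $n\ge L^3(m+d\sqrt m/\varepsilon+1/\delta+\sqrt{dm/\delta})$. There is an $(\varepsilon,2\delta)$-private mechanism that returns $\bot$ or a vector $c$ with $16m\,\widetilde c\,\widetilde c^\top\preceq T$. On each generic dataset it fails with probability at most $\gamma$.

*Proof.* Form $L$ candidates, each the average of $p=\lceil Ldm/n\rceil$ records drawn with replacement. Each index is exposed with probability at most $Lp/n\le\delta$. Score a candidate $c$ by the least $|A|$ for which $16m\,\widetilde c\,\widetilde c^\top\not\preceq T_{A^c}$, and apply Lemma 3.1. The scores have sensitivity one in the unexposed records. A selected candidate has positive score, so it satisfies the required inequality.

By Lemma A.1, there is a set $H$ omitting at most $2k(d+1)$ records such that $T_{A^c}\succeq T_H/2$ whenever $|A|\le k$. A candidate uses a record outside $H$ with probability at most $2k(d+1)p/n=O(1/L)$. Conditional on using only $H$, formula (1) gives

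$$\mathbb E\,\widetilde c^\top T_H^{-1}\widetilde c=\frac{1+d/p}{|H|}\le\frac4{Lm}.$$

With probability at least $3/4$, this quadratic form is therefore at most $1/(32m)$, and the score exceeds $k$. The chance that no candidate has such a score is at most $4^{-L}$. ∎

Fix an $m\times(m-1)$ matrix $O_m$ whose columns are an orthonormal basis of $\mathbf 1_m^\perp$. For $y\in\mathbb R^d$ and $Z\in\mathbb R^{(m-1)\times d}$, put $\Psi(y,Z)=\mathbf 1_my^\top+O_mZ$. This bijection maps $\mathcal N(\mu,\Sigma/m)\otimes\mathcal N(0,\Sigma)^{\otimes(m-1)}$ to $\mathcal N(\mu,\Sigma)^{\otimes m}$.

**Lemma 4.12 (The full fallback).** There is an $(O(\varepsilon),O(\delta))$-private mechanism with load at most $e^n$, where $n$ has the order stated in Theorem 4.1. It fails with probability at most $4\gamma$ on almost every dataset.

*Proof.* Take $n=3n'$, where $n'$ is the least integer that is at least $n_{\mathcal C}$ and satisfies Lemma 4.11. Compute $c$ from the first $n'$ records. Pair the others, and let $V_1,\dots,V_{n'}$ be the pair differences divided by $\sqrt2$. Run $\mathcal C$ on $n_{\mathcal C}$ of these differences to obtain $Z_1,\dots,Z_m$. Unless a step fails, return

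$$\Psi\big(c+Z_m/(4\sqrt m),\ Z_{[m-1]}\big).$$

Only the load needs proof. The statistic $T$ is a function of the first $n'$ records, the pair sums, and $\sum_jV_jV_j^\top$. By Lemma 4.10, we may replace each $Z_j$ by $V_j$ at the cost of a factor $e^{n'}$.

*The target.* Put $\sigma^2=1/m-1/n$ and $y^\circ=\bar X+\sigma V_m$. The batch $\Psi(y^\circ,V_{[m-1]})$ has the form $OX$, with $OO^\top=I_m$ and $O\mathbf 1_n=\mathbf 1_m$. So $O$ extends to an orthogonal matrix fixing $\mathbf 1_n$. Jointly with $T$, this batch is therefore distributed as $X_{[m]}$.

It remains to compare $y=c+V_m/(4\sqrt m)$ with $y^\circ$. Let $C$ be the scatter after each of the first $m-1$ pairs is replaced by two copies of its midpoint. It is the Gram matrix of $n-m$ independent standard Gaussian vectors. These include $V_m,\dots,V_{n'}$ and are independent of $(\bar X,V_{[m-1]})$. Condition on $\mathcal F=(\bar X,C,V_{[m-1]})$, which determines $T$.

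Apply (2) with one row. The density of $y^\circ$ is at least $c_{n-m}m^{d/2}2^{-n/2}(\det C)^{-1/2}$ on the ellipsoid

$$\mathcal E=\{u:(u-\bar X)^\top C^{-1}(u-\bar X)\le1/(4m)\}.$$

*The actual center.* The modified dataset still contains the first $n'$ records. So (1) gives $(c-\bar X)^\top C^{-1}(c-\bar X)\le1/(16m)$. Also $V_m^\top C^{-1}V_m\le1$. Hence $y\in\mathcal E$.

Condition further on the first $n'$ records, $c$, the pair sums, and $C'=\sum_{j\ge m}V_jV_j^\top$. By (2), the density of $y$ is then at most $c_{n-m}(16m)^{d/2}(\det C')^{-1/2}$. Wilks' formula gives $\mathbb E[\det C/\det C'\mid\mathcal F]\le4^d$.

Given $\mathcal F$, the density of $y$ is thus at most $8^d2^{n/2}$ times that of $y^\circ$. The load is at most $e^{n/3}8^d2^{n/2}\le e^n$. ∎

### 4.6 The complete mechanism and its guarantees

*Proof of Theorem 4.1.* Let $n_F$ be the sample size in Lemma 4.12, and take $\Lambda=n_F+L$ in Lemma 4.3. The first two steps of Algorithm 1 are $(O(\varepsilon),O(\delta))$-private. They fail with probability at most $4\gamma$ on almost every dataset. Their load is at most

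$$1+\gamma+e^{-\Lambda}e^{n_F}=1+2\gamma .$$

Apply Lemma 4.2, after decreasing $\varepsilon$ and $\delta$ by constant factors.

For mean zero, use Lemma 4.10 in place of Lemma 4.12. The bounds of Lemma 4.3 also hold conditional on $G$, since $G$ is a function of $T$. ∎

#### 4.6.1 All orders and the full privacy range

*Proof of Theorem 1.1.* A $(\delta/2,\delta/2)$-private mechanism is $(0,\delta)$-private. So we may replace $1/\varepsilon$ by $O(1/(\varepsilon+\delta))$ in Theorem 4.1. Taking the better of that theorem and the release of random records proves both claims about exact sampling.

Now fix $K>0$. If $m/\delta$ attains the minimum in $N_{\rm TV}$, release random records. If $q\ge2$, use the exact sampler, since $m_q\ge m/2$. If $q<1+1/m$, raise it to $1+1/m$, which keeps $m_q\le1$. It remains to treat $1<q\le2$.

Increase $L$ so that $4\gamma\le K$, and run the base sampler with $\Lambda=d+2L$. On rejection, use two further blocks:

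- From the first, generate $p=\lceil2m_q\rceil\le m$ exact samples, and let $y$ be their average.
- From pair differences in the second, generate a matrix $Z$ of $m-1$ exact samples from $\mathcal N(0,\Sigma)$.

Return $\Psi(y,Z)$. Since $p\le2m_q+1$, the total sample size is $\widetilde O_K(N_q)$.

The distribution $Q'$ of $\Psi(y,Z)$ differs from $P^{\otimes m}$ only in the covariance of the batch average, which is multiplied by $v=m/p\ge1$. Put $a=(q-1)(v-1)$, so that $a\le1/2$. A Gaussian integral gives

$$e^{(q-1)\mathrm D_q(Q'\|P^{\otimes m})}=\Big(\frac{v^{1-q}}{1-a}\Big)^{d/2}\le e^{ad}\le1+(q-1)mde^d .$$

The output distribution is $Q=(1-\eta)Q_0+\eta Q'$, where $\eta\le\gamma^2e^{-d}$ and $Q_0\le(1+3\gamma)P^{\otimes m}$. Convexity of $u\mapsto u^q$ and $md\le1/\gamma$ yield

$$e^{(q-1)\mathrm D_q(Q\|P^{\otimes m})}\le1+3\gamma(q-1)+\gamma(q-1).$$

Hence $\mathrm D_q(Q\|P^{\otimes m})\le4\gamma\le K$. ∎

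## 5 Lower bounds for Rényi-accurate sampling

**Theorem 5.1.** Let $0\le\varepsilon,K<\infty$, $0<\delta<1$, and $q\in[1,\infty]$. Suppose an $(\varepsilon,\delta)$-private mechanism $M$ with $n$ inputs is $(q,K)$-accurate. Then

$$\delta n\ge\max\Big\{1,\frac{m_q}g\Big\},\qquad g=\Big\lceil\frac n{\lceil d/2\rceil}\Big\rceil .$$

The bound depends on neither $\varepsilon$ nor $K$.

### 5.1 Accuracy confines the batch to an ellipsoid

**Lemma 5.2.** Let $q>1$. For almost every $x$, the output $Y=M(x)$ almost surely satisfies

$$\Big(1-\frac1q\Big)\sum_{j=1}^m\lambda(Y_j)^2\le\sum_{i=1}^n\lambda(x_i)^2\quad\text{for all affine }\lambda:\mathbb R^d\to\mathbb R.\tag{9}$$

*Proof.* By continuity, it suffices to treat each $\lambda$ in a countable dense family of nonconstant functions. Suppose the claim fails for one of them. Then there are numbers $0<s<s'$ and $c>0$, and a bounded set $\Omega$ of positive measure, with the following property. For every $x\in\Omega$ we have $\sum_i\lambda(x_i)^2\le s$, while the event $E=\{(1-1/q)\sum_j\lambda(Y_j)^2\ge s'\}$ has probability at least $c$.

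Complete $\lambda$ to an affine coordinate system. Let $P_\sigma$ make these coordinates independent, with $\lambda\sim\mathcal N(0,\sigma^2)$ and the others standard. As $\sigma\to0$, the output on $P_\sigma^{\otimes n}$ lies in $E$ with probability at least $c'e^{-s/(2\sigma^2)}$, for a constant $c'>0$. By (5) and the chi-square tail, the same probability is at most $e^{-(s'-o(1))/(2\sigma^2)}$. This is a contradiction. ∎

### 5.2 Privacy hides a location

The next lemma is proved in Appendix B.

**Lemma 5.3.** Let $g\ge1$ and $0<\eta<1$, and let $f:[1,\infty)\to(0,\infty)$ be any function. There is a distribution of $(z,\sigma_1,\dots,\sigma_g)$, with bounded support and all $\sigma_i\ge1$, that has the following property. Let $o_i=z+\sigma_iu_i$, with independent $u_i$ uniform on $[-1,1]$. Every $(\varepsilon,\delta)$-private estimator $\widehat z(o)\in\mathbb R\cup\{\infty\}$ satisfies

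$$\Pr\{|\widehat z-z|\le f(\max_i\sigma_i)\}\le g\delta+\eta .$$

### 5.3 Many hidden locations and conclusion

*Proof of Theorem 5.1. One location.* Apply Lemma 5.3 with $n$ observations. Let $o_i$ be the first coordinate of record $i$, and make the other coordinates independent standard Gaussians. Let $\widehat z$ be the first coordinate of the first output.

Condition on the hidden variables and put $\sigma=\max_i\sigma_i$. The input has density at most $(2e^{\sigma^2/2})^n$ relative to $\mathcal N(ze_1,I_d)^{\otimes n}$. The second inequality in (5) gives

$$\Pr\{|\widehat z-z|>f(\sigma)\}\le(2e^{\sigma^2/2})^n\,\frac{2(K+1)}{f(\sigma)^2}.$$

Choose $f$ in advance so that the right side is at most $\eta$. Then $1-\eta\le n\delta+\eta$. Letting $\eta\to0$ gives $n\delta\ge1$.

*Many locations.* We may assume $q>1$. Divide the records into $\rho=\min\{n,\lceil d/2\rceil\}$ nonempty groups of sizes $g_s\le g$. Since $2\rho-1\le d$, we can define affine functions

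$$a_s(y)=y_s\ \ (s<\rho),\qquad a_\rho=1-\sum_{s<\rho}a_s,\qquad b_s(y)=y_{\rho-1+s}\ \ (s\le\rho).$$

Fix $0<\tau<1/\rho$ and put $f(\sigma)=2\sigma\sqrt{n/(1-1/q)}\,/\,\tau$. Independently for each group $s$, draw a location $z_s$, widths $\sigma_i$, and observations $o_i$ from Lemma 5.3.

A record $i$ in group $s$ has $a_s=1$ and $b_s=o_i$. All the other functions $a_{s'},b_{s'}$, and any unused coordinates, are zero on it. Finally, add independent noise, uniform on $[-\xi,\xi]$, to every coordinate of every record. Take $\xi$ so small that $d\xi\le1$ and $\xi(1+d|z_s|)\le1$ always hold. The dataset has a density, so (9) holds almost surely.

Call group $s$ *used* if some output $y$ has $|a_s(y)|\ge\tau$. Let $H$ be the set of used groups.

*Many groups are used.* Apply (9) to $\lambda=\sum_{s\in H}a_s$. Since the $a_s$ sum to one, $\lambda\ge1-\rho\tau$ on every output. On an input record, $\lambda$ is within $d\xi$ of the indicator that its group is used. Therefore

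$$m_q(1-\rho\tau)^2\le g|H|+3nd\xi .\tag{10}$$

*Each group is rarely used.* Apply (9) to $\lambda=b_s-z_sa_s$. Let $\sigma$ be the largest width in group $s$. Then $|\lambda|\le2\sigma$ on every input record. If an output $y$ has $|a_s(y)|\ge\tau$, it follows that

$$\Big|\frac{b_s(y)}{a_s(y)}-z_s\Big|\le f(\sigma).$$

Let $\widehat z_s$ be this ratio for the first such output, and $\infty$ if there is none. Regard the other groups and the added noise as internal randomness. Then $\widehat z_s$ is an $(\varepsilon,\delta)$-private function of the observations in group $s$. Lemma 5.3 gives $\Pr\{s\in H\}\le g_s\delta+\eta$.

Thus $\mathbb E|H|\le n\delta+\rho\eta$. Take expectations in (10), and let $\xi$, then $\eta$ and $\tau$, tend to zero. This gives $m_q\le gn\delta$. ∎

*Proof of Theorem 1.2.* If $n\le\lceil d/2\rceil$, then $g=1$ and $n\ge m_q/\delta$. Otherwise $g\le4n/d$, and $n\ge\frac12\sqrt{dm_q/\delta}$. In both cases $n\ge1/\delta$.

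By (5), the mechanism has joint total variation error at most $\alpha=1-e^{-K}/2$. Theorem 5.1 of [ZYE26] shows that any fixed joint error $\alpha<1$ requires $\widetilde\Omega_\alpha(N_{\rm TV})$ inputs. Together, these bounds give $\widetilde\Omega_K(N_q)$.

Finally, suppose $d\ge2m/\delta$ and an exact sampler has $n<m/\delta$. Then $g=1$, contradicting Theorem 5.1 with $q=\infty$. ∎

## 6 Conclusion

Strengthening total variation accuracy adds two costs to private Gaussian multi-sampling. KL accuracy adds $1/\delta$, up to logarithmic factors, whatever the dimension and batch size. Higher orders add a term that couples $d$, $m$, and $\delta$ through the unknown mean. Exact sampling costs no more than bounded $\chi^2$ divergence, again up to logarithmic factors. We do not know whether these bounds can be attained in polynomial time.

## AI Methodology Statement

This paper was produced by an AI system. Its proofs have not been refereed or formally verified.

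## A Supporting estimates for the upper bound

### A.1 Small rank-one changes

*Proof of Lemma 4.4.* By a linear change of coordinates, assume $B'=I_d$. Then $B^{-1}=I_d+\ell uu^\top$ for a unit vector $u$ and some $\ell\le2/(L^2\sqrt m)$. Draw $Y\sim F_{N,I_d}$, and put

$$V=u^\top Y^\top(I_m-YY^\top)^{-1}Yu,\qquad\nu=N+1-m-d .$$

When $\ell V<1$, formula (2) gives

$$\frac{f_{N,B}(Y)}{f_{N,I_d}(Y)}=(1+\ell)^{m/2}(1-\ell V)^{(\nu-2)/2}.$$

By [ZYE26, Lemmas A.18 and A.19], $V$ is distributed as a ratio $\chi^2_m/\chi^2_\nu$ of independent variables. Except with probability $4\gamma$, it satisfies $|\frac{\nu-2}2V-\frac m2|\le8(\sqrt{mL}+L)$ and $V\le1/2$. On this event, the logarithm of the density ratio is at least

$$-8\ell(\sqrt{mL}+L)-O(\ell^2(m+L))\ge-1.\qquad∎$$

### A.2 Block triangular noise

*Proof of Lemma 4.5.* If $\theta\ge1$, round it down to an integer. Split the coordinates into $s=\lceil d/b\rceil$ blocks of size at most $b=\max\{1,\lfloor\theta/L^2\rfloor\}$. Write $B=UDU^\top$, where $U$ is block unit lower triangular and $D=\mathrm{diag}(D_1,\dots,D_s)$. Write $B'=U'D'U'^\top$ similarly. The diagonal blocks are Schur complements, so $D_l\preceq D_l'$ and $\sum_l\log(\det D_l'/\det D_l)\le h$.

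*Diagonal blocks.* For a block of size $b_l$, draw $\widetilde D_l\succ0$ with density proportional to

$$(\det D_l)^\theta(\det\widetilde D_l)^{\theta-(b_l+1)/2}\det(D_l+\widetilde D_l)^{-2\theta}.$$

A change of variables shows that the normalizer does not depend on $D_l$. Moreover,

$$1\le\frac{\det(D_l'+\widetilde D_l)}{\det(D_l+\widetilde D_l)}\le\frac{\det D_l'}{\det D_l}.$$

So the two distributions of $\widetilde D=\mathrm{diag}(\widetilde D_l)$ are $(\theta h,0)$-close.

Put $a=3+2L/\theta$. We claim that, except with probability $\gamma$,

$$e^{-a}D\preceq\widetilde D\preceq e^aD.\tag{11}$$

If $b=1$, then $z=\log(\widetilde D_l/D_l)$ has density proportional to $\cosh(z/2)^{-2\theta}$. This function lies between $e^{-\theta|z|}$ and $4^\theta e^{-\theta|z|}$. Hence $\Pr\{|z|>a\}\le\gamma^2$.

If $b\ge2$, the normalized block $D_l^{-1/2}\widetilde D_lD_l^{-1/2}$ has the matrix $F$ distribution. Its eigenvalues are distributed as those of $W_1W_2^{-1}$, for independent standard Wishart matrices with $2\theta\ge2L^2b$ degrees of freedom [Mui82]. By concentration of Gaussian singular values, they lie in $[1/9,9]$ except with probability $4e^{-\Omega(L^2)}$. A union bound over blocks proves the claim.

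*Off-diagonal blocks.* If (11) fails, output $B$. Otherwise put $M=e^{4L+2a}$. Draw a block unit lower triangular matrix $\Xi$ whose free entries in block row $l$ are independent and uniform on $[-M^l,M^l]$. Output

$$\widetilde B=e^{-a}(dM^s)^{-2}\,VV^\top,\qquad V=U\widetilde D^{1/2}\Xi .$$

Since $\|\Xi\|_{\rm op}\le dM^s$, we have $\widetilde B\preceq B$. Since $\det\Xi=1$,

$$\log\frac{\det B}{\det\widetilde B}\le2d(a+\log d+s\log M)=O\big(dsL(1+1/\theta)\big)=O\big(L^3d(1+d/\theta)\big).$$

The last step uses $s\le d$ for $\theta<1$, and $s\le1+2dL^2/\theta$ otherwise. This proves the first property.

*Privacy.* Ignoring the branch in which (11) fails changes each distribution by at most $\gamma$. Fix $\widetilde D$ satisfying (11) for either input. It is then within a factor $e^{a+h}$ of both $D$ and $D'$. The second input produces $U\widetilde D^{1/2}H\Xi$ in place of $V$, where

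$$H=\widetilde D^{-1/2}U^{-1}U'\widetilde D^{1/2}$$

is block unit lower triangular. From $B'\preceq e^hB$ we obtain $HH^\top\preceq e^{2a+3h}I_d\preceq e^{4a}I_d$.

The map $\Xi\mapsto H\Xi$ preserves volume. It moves an entry in block row $l$ by at most $de^{2a}M^{l-1}$. So $\Xi$ and $H\Xi$ are within $d^3e^{2a}/M\le\gamma$ in total variation. Combining this with the comparison for $\widetilde D$ proves the second property. ∎

### A.3 Counting scales

*Proof of Lemma 4.7.* Put $v=nd$, $s=v+2$, $D=2^{n^3}$, and $\Theta=D^2$. We show that there are no $s$ distances satisfying $\Delta_1\ge\Theta$ and $\Delta_{i+1}\ge\Theta\Delta_i$. A greedy covering then uses at most $s-1\le n^2$ intervals.

For bases $I,J$, let $f=\|x_Ix_J^{-1}\|_F^2+\|x_Jx_I^{-1}\|_F^2$. Then $e^{\Delta(I,J)}\le f\le2de^{\Delta(I,J)}$. By Cramer's rule, $f=P/Q$ with $Q=(\det x_I\det x_J)^2\ne0$. Here $P$ and $Q$ are integer polynomials of degree at most $4d$ in the $v$ entries of $x$. Their coefficients have absolute sum $e^{O(d^2)}$.

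Suppose the $s$ distances exist, with corresponding ratios $f_i=P_i/Q_i$. Consider the $D^s$ polynomials

$$\prod_{i=1}^sP_i^{a_i}Q_i^{D-a_i},\qquad a\in\{0,\dots,D-1\}^s .$$

The sum of any subfamily has degree at most $4dsD$ and integer coefficients of size $e^{O(d^2sD)}$. So the number of possible sums is at most

$$\exp\big(O(d^2sD)(5dsD)^v\big)=\exp\big(2^{O(n^2\log n)}D^{v+1}\big)<2^{D^s}.$$

Two subfamilies therefore have the same sum. Subtracting and dividing by $\prod_iQ_i^D$ gives a relation

$$\sum_ac_a\prod_if_i^{a_i}=0,\qquad c_a\in\{-1,0,1\}\text{ not all zero}.$$

Order the exponent vectors by their last differing coordinate, and take the largest with $c_a\ne0$. Compare its monomial with any other that occurs, and let $i$ be the last differing coordinate. The logarithm of their ratio is at least $\Delta_i-2D\sum_{l<i}\Delta_l\ge\Theta/2$. Since $e^{\Theta/2}>D^s$, the largest monomial cannot be cancelled. ∎

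### A.4 Removing influential records

The following is a form of the leverage reweighting theorem of [CLMMPS15].

**Lemma A.1.** Every dataset has a set $H$ omitting at most $2k(d+1)$ records such that $T_{A^c}\succeq T_H/2$ whenever $|A|\le k$.

*Proof.* For $\eta>0$, put $B_w=\eta I+\sum_iw_i\widetilde x_i\widetilde x_i^\top$. Maximize $\sum_iw_i$ over $w\in[0,1]^n$, subject to $w_i\widetilde x_i^\top B_w^{-1}\widetilde x_i\le1/(2k)$ for all $i$.

Raising one weight only helps the other constraints. So constraint $i$ is tight whenever $w_i<1$. The left sides sum to at most $d+1$, and hence $H=\{i:w_i=1\}$ omits at most $2k(d+1)$ records. For $|A|\le k$, the constraints give $T_{A^c}+\eta I\succeq B_w/2\succeq T_H/2$. Let $\eta\to0$ along a sequence on which $H$ is constant. ∎

## B Supporting estimates for the lower bound

### B.1 Interior points

This is the homogeneous-set argument of [ALMM19], with the coefficient of $\delta$ kept explicit.

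**Lemma B.1.** For $g\ge1$ and $\eta>0$, there are an integer $N$ and a distribution of $l\in[N]^g$ such that every $(\varepsilon,\delta)$-private $A:[N]^g\to[N]\cup\{\infty\}$ satisfies

$$\Pr\{\min_il_i\le A(l)\le\max_il_i\}\le g\delta+\eta .$$

*Proof.* The private mechanisms form a polytope. By the minimax theorem, it suffices to find one such input $l$ for each $A$, with $N$ independent of $A$.

Fix a small $\zeta>0$ and a large integer $Q$. Color each set $y=\{y_0<\dots<y_g\}$ by the $g+1$ probabilities $\Pr\{A(y\setminus\{y_j\})\le y_j\}$, rounded to multiples of $\zeta$. Inputs are listed in increasing order. For large $N$, Ramsey's theorem gives a monochromatic set $H$ of size $3Q+g+2$. Thus there are numbers $p_0,\dots,p_g$ such that

$$|\Pr\{A(l)\le u\}-p_j|\le\zeta$$

whenever $l$ is an increasing tuple in $H$, $u\in H\setminus l$, and exactly $j$ entries of $l$ are below $u$.

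For $1\le j\le g$, place $l_1,\dots,l_{j-1}$ at the bottom of $H$ and $l_{j+1},\dots,l_g$ at the top. Between them lie $Q$ successive disjoint triples $a<b<c$. For any fixed choice of $l_j$, one of the intervals $(a,c]$ has output probability at most $1/Q$. Changing $l_j$ to the corresponding $b$ and using privacy gives

$$p_j-p_{j-1}-2\zeta\le e^\varepsilon/Q+\delta .$$

Now take an increasing tuple $l$ in $H$ that avoids its endpoints. Its success probability is at most

$$p_g-p_0+2\zeta\le g\delta+ge^\varepsilon/Q+2(g+1)\zeta .$$

This is at most $g\delta+\eta$ for suitable $Q$ and $\zeta$. ∎

### B.2 From locations to interior points

*Proof of Lemma 5.3.* Draw $l$ from Lemma B.1 with error $\eta/2$. Put $B=2^{g+2}/\eta$, $s_1=1$, and $s_{j+1}=B\max\{s_j,f(s_j)\}$. Let $\sigma_i=s_{l_i}$, and independently draw $z$ uniformly from $[0,s_N]$.

Given an estimator $\widehat z$, define $A(l)$ as follows. Draw $z$ and the $u_i$, and form the observations. Return the $j\in[N]$ with $s_j<B|\widehat z-z|\le s_{j+1}$, or $\infty$ if there is none.

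Each $l_i$ affects only $o_i$, so $A$ is $(\varepsilon,\delta)$-private. It returns an interior point whenever

$$\sigma_{\min}/B<|\widehat z-z|\le f(\sigma_{\max}).$$

This event therefore has probability at most $g\delta+\eta/2$.

It remains to bound the probability of a smaller error. Fix $l$. The joint density of $(z,o)$ is at most $(s_N\prod_i2\sigma_i)^{-1}$. An observation of smallest width ranges over an interval of length at most $3s_N$. Every other $o_i$ lies within $2\sigma_i$ of it. Integrating first over $z$ gives, for any estimator,

$$\Pr\{|\widehat z-z|\le\sigma_{\min}/B\}\le\frac{2\sigma_{\min}}{Bs_N}\cdot\frac{3s_N}{2\sigma_{\min}}\cdot2^{g-1}\le\frac\eta2.\qquad∎$$
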